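\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Xx}{\mathcal{X}}
\newcommand{\Yy}{\mathcal{Y}}
\newcommand{\Zz}{\mathcal{Z}}
\newcommand{\Ww}{\mathcal{W}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Adj}{\mathrm{Adj}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{Sinkhorn distances from streams:\\ how many samples must be stored?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online Sinkhorn estimates an entropic optimal transport cost from two streams of samples, and keeps every sample that it draws. We study how many have to be kept. We consider costs in $[0,1]$, a regularization $\eps\in(0,1]$, and algorithms that see the data only through the cost between stored points. Memory is counted in points, and numbers are stored for free. On arbitrary spaces, error $\delta$ can be reached with $\log_3\log(1/\delta)+O(1/\eps)$ stored points and $O_\eps(\delta^{-2})$ draws. For $\delta\le e^{-2/\eps}$, the least possible number of stored points is $\Theta(1/\eps+\log\log(1/\delta))$, however many draws are allowed. For fixed $\eps$ the leading term $\log_3\log(1/\delta)$ is exact, already for the quadratic cost in dimension $O(\log(1/\delta))$. Without regularization, no fixed number of stored points gives a non-trivial worst-case guarantee over costs in $[0,1]$.
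\end{abstract}

\medskip

The Sinkhorn algorithm \citep{cuturi} computes regularized optimal transport (OT) from a table of pairwise costs. It never looks inside the data points, and so applies equally to images, texts or shapes. The price is that a point must stay in memory for as long as it may be compared with another one.

This is a real constraint when data comes as a stream. Averaging the Sinkhorn cost over mini-batches keeps the memory bounded, but converges to the wrong value. \citet{mensch} remove this bias with online Sinkhorn, which represents the dual potentials as kernel mixtures over all $N$ samples seen so far. They also study a randomized variant with constant memory, which does not converge. They remark, without proof, that consistency requires a growing memory.

We prove this remark for algorithms that access points through the cost, and we find how fast the memory must grow. To estimate the Sinkhorn distance at the optimal rate $N^{-1/2}$, for bounded costs and fixed regularization, it is necessary and sufficient to store $(1+o(1))\log_3\log N$ samples.

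The reason is combinatorial. Up to an error $\delta$, the Sinkhorn distance is a function of averages of the Gibbs kernel over trees with $O_\eps(\log(1/\delta))$ edges. A tree with $\nu$ vertices can be visited while holding about $\log_3\nu$ of them. Conversely, a parity can be hidden in a ternary tree so that it changes the Sinkhorn distance and stays invisible to a smaller memory.

\paragraph{Contributions.} All results concern costs in $[0,1]$ and the access model of \S\ref{sec:model}.
\begin{itemize}
\item We construct a one-pass estimator that stores $\log_3\log(1/\delta)+O(1/\eps)$ points and draws $O_\eps(\delta^{-2})$ samples (Proposition~\ref{prop:upper}). It also estimates integrals of bounded functions against the optimal plan.
\item We show that both terms are necessary when $\delta\le e^{-2/\eps}$, and that the base $3$ cannot be improved (Theorem~\ref{thm:main}). The lower bounds allow unlimited draws and computation.
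\item For every $k$, we give two unregularized problems, with transport costs $0$ and nearly $1$, that no algorithm storing $k$ points can tell apart (Proposition~\ref{prop:unreg}).
\end{itemize}

\paragraph{Notations.} Let $\alpha,\beta$ be probability measures on measurable spaces $\Xx,\Yy$. We write $\Zz$ for the disjoint union of $\Xx$ and $\Yy$, and $\mu=\alpha+\beta$. A kernel $Q$ on $\Xx\times\Yy$ is extended symmetrically to $\Zz^2$, with value $0$ on $\Xx^2$ and $\Yy^2$. It acts by $Qh(z)=\int Q(z,\cdot)h\dd\mu$. The letter $A$ denotes a large universal constant, and $B$ a constant depending only on $\eps$.

\section{Related work}

\paragraph{Sinkhorn distances from samples.} At fixed regularization, the plug-in estimator converges at the rate $N^{-1/2}$ \citep{genevay19,rigollet}. It stores all samples, as do the stochastic solvers of \citet{genevay16} and \citet{mensch}. \citet{fatras} analyse mini-batch estimators. \citet{wang} correct the rate of online Sinkhorn, and compress its mixtures to polynomially many atoms using smoothness and coordinates. We know of no earlier lower bound on the number of stored points, and of no doubly logarithmic upper bound.

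\paragraph{Sketching.} Another line of work gives the algorithm access to coordinates and measures the size of its summary. See \citet{adiw,anoy} for the earth mover's distance and \citet{nguyen} for sliced OT. That resource differs from ours, and our lower bounds do not apply to those algorithms.

\paragraph{Trees, spectra and games.} We borrow several tools. The quadratic equation in Proposition~\ref{prop:spectral} and its spectral representation are classical in random matrix theory \citep{aek}, as is the associated log-determinant \citep{hln}. \citet{mai} relate such determinants to the capacity that underlies matrix and operator scaling. Monte Carlo representations of nonlinear equations by trees go back to \citet{mckean}. The role of ternary branching in graph searching is due to \citet{parsons}; see also \citet{est}.

Our hard problems live on the graphs of \citet{cfi}, and we move their twist along the trajectory of a fugitive, as in \citet{dawar}. Indistinguishability by homomorphism counts, in particular from graphs of bounded pathwidth, is studied by \citet{dgr}, \citet{montacute} and \citet{roberson}. What we add is the link with streaming transport, an estimator at the parametric rate, and quantitative gaps between the transport costs of indistinguishable problems.

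\section{Background: Sinkhorn distances and sample memory}

\subsection{Sinkhorn distances}

For a cost $C$ and $\eps\ge0$, let
\[
\Ww_{C,\eps}=\inf_{\pi}\ \int C\dd\pi+\eps\,\KL(\pi\,|\,\alpha\otimes\beta),
\]
where $\pi$ ranges over couplings of $\alpha$ and $\beta$. For a kernel $K$ that is bounded and bounded away from zero, put $\Ww[K]=\Ww_{-\log K,1}$. Thus $\Ww_{C,\eps}=\eps\,\Ww[e^{-C/\eps}]$. We use two standard facts. First, for all bounded $f,g$,
\begin{equation}\label{eq:dual}
\Ww[K]\ge\int f\dd\alpha+\int g\dd\beta-\iint e^{f(x)+g(y)}K(x,y)\dd\alpha\dd\beta+1 .
\end{equation}
Second, suppose that $u:\Zz\to(0,\infty)$ has bounded logarithm and solves the Sinkhorn equation $u\cdot Ku=1$. Then the unique optimal plan has density $u(x)K(x,y)u(y)$, and $\Ww[K]=\int\log u\dd\mu$.

\subsection{Estimators with $k$ slots}\label{sec:model}

A \emph{$k$-slot algorithm} has $k$ slots, each holding at most one point. A \emph{draw} overwrites a slot of its choice with a fresh independent sample from $\alpha$ or $\beta$, also of its choice. The algorithm may evaluate $C(x,y)$ whenever $x$ and $y$ are both stored, and has no other access to the points. It may be adaptive and randomized, and may record and process arbitrarily many real numbers.

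Batch, mini-batch, randomized and online Sinkhorn all have this form. Some restriction on access is needed, since otherwise a point could be copied into the free numerical memory.

\begin{assumption}\label{ass}
The cost $C$ is measurable with values in $[0,1]$, and $0<\eps\le1$.
\end{assumption}

We denote by $k(\eps,\delta)$ the least $k\ge1$ for which some $k$-slot algorithm, making a bounded number of draws, is within $\delta$ of $\Ww_{C,\eps}$ with probability at least $2/3$ on every problem satisfying Assumption~\ref{ass}.

\section{Sinkhorn distances from tree averages}

\subsection{A spectral formula}

Let $Q\ge0$ be a bounded kernel. The \emph{average} of a rooted tree at $z$ is the integral of $\prod_{\text{edges }ij}Q(z_i,z_j)$, with the root variable fixed at $z$ and the others integrated against $\mu$. Let $m_j(z)$ be the sum of these averages over the plane (that is, rooted and ordered) trees with $j$ edges. Cutting off the first subtree of the root gives
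\begin{equation}\label{eq:catalan}
m_0=1,\qquad m_{j+1}=\sum_{i=0}^{j}m_{j-i}\cdot Qm_i .
\end{equation}
After subtracting a positive constant from the Gibbs kernel, these moments determine the Sinkhorn distance.

\begin{proposition}\label{prop:spectral}
For each $z$ there is a probability measure $\rho_z$ on $[0,4\|Q\|_\infty]$ with moments $m_j(z)$. For $\eta>0$, the equation $u\cdot(\eta+Qu)=1$ has the unique positive solution
\[
u_\eta(z)=\int\frac{\eta}{\eta^2+\lambda}\dd\rho_z(\lambda).
\]
Its integrals against $\alpha$ and $\beta$ have a common value $\bar u(\eta)$. With $\rho=\int\rho_x\dd\alpha(x)$,
\[
\Phi_Q(\eta):=1+\eta\,\bar u(\eta)-\int\log u_\eta\dd\mu=2+\int\log(\eta^2+\lambda)\dd\rho(\lambda),
\]
and $\Phi_Q$ is concave with derivative $2\bar u$. For every $\kappa>0$,
\begin{equation}\label{eq:formula}
\Ww[\kappa+Q]=1-\max_{\eta>0}\Big(\Phi_Q(\eta)-\frac{\eta^2}{\kappa}\Big).
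\end{equation}
The maximizer $\eta^\star$ is the unique solution of $\eta=\kappa\bar u(\eta)$, and $u_{\eta^\star}$ solves the Sinkhorn equation for $\kappa+Q$.
\end{proposition}

The proof is in \S\ref{app:spectral}. Approximating the logarithm by a polynomial already gives an estimator with small memory, but the large coefficients of the polynomial spoil its rate. We therefore use this approximation only at a fixed accuracy, and correct the result by an absolutely convergent series.

\subsection{Tree Sinkhorn}\label{sec:algo}

Under Assumption~\ref{ass}, set
\[
K=e^{-C/\eps},\qquad \kappa=e^{-1/\eps},\qquad \theta=\kappa^2,\qquad \tau=10^{-6}\theta^4,\qquad I=[\theta-\tau,\theta+\tau].
\]
Let $u^\star$ be the solution of the Sinkhorn equation given by Proposition~\ref{prop:spectral} for $Q=K-\kappa$.

\paragraph{Visiting a tree.} A tree with $\nu$ vertices contains a maximal path, its \emph{spine}, whose removal leaves components with at most $\nu/3$ vertices (Lemma~\ref{lem:visit}). To visit the tree, walk along the spine and load one point for each vertex. Keep the current point while recursively visiting the components attached to its vertex. Then load the next point and release the current one. The two ends of every edge are stored together at some time. The edges that lie on no spine of this recursion are called \emph{links}.

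\paragraph{Pilot.} Given a stored point $z$, Lemma~\ref{lem:pilot} uses $A/\eps$ further slots and $B$ draws to produce a random number $\hat a(z)\in[\kappa^{1/2},\kappa^{-1}]$. Its mean $a(z)$ satisfies $|u^\star(z)/a(z)-1|\le\tau$. Every call uses fresh samples. Define
\[
p(x,y)=a(x)K(x,y)a(y),\qquad q=p-\theta,\qquad \xi=p\mathbf{1}-1 .
\]
On a stored pair, $\hat q=\hat a(x)K(x,y)\hat a(y)-\theta$ lies in $[0,1/\theta]$ and has mean $q(x,y)$.

\paragraph{Correction.} A \emph{marked tree} is a finite rooted tree in which each vertex carries a non-empty ordered list of items. An item is a child, a \emph{residual mark} or a \emph{scalar mark}. For a marked tree $T$, let $E_T$ be its number of edges, $M_T$ its number of marks, and $|T|=E_T+M_T$. Let $c_T$ be the number of scalar marks and $j_T$ the number of items at the root. Let $t_T(z)$ be the average of $T$ for the kernel $q$, with a further factor $\xi(z_i)$ for each residual mark at vertex $i$. We will show that
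\begin{align}
\Ww[K]&=\Lambda+1-\max_{\eta\in I}\big(\Phi_q(\eta)-\eta^2/\theta\big),\label{eq:reduce}\\
\Lambda&:=\int\log a\dd\mu=\frac2\eps-\sum_{j\ge1}\frac1j\int(1-\kappa a)^j\dd\mu,\label{eq:logseries}\\
\Phi_q(\eta)&=1+\eta+\sum_T(-1)^{|T|}\Big(\frac\eta2-\frac1{j_T}\Big)(\eta-\theta)^{c_T}\int t_T\dd\mu\qquad(\eta\in I).\label{eq:treeseries}
\end{align}
Each summand splits into two \emph{terms}, according to $\mu=\alpha+\beta$. A term of \eqref{eq:logseries} has size $j$ and weight $\omega=(1-\theta/2)^j$. A term of \eqref{eq:treeseries} has size $|T|$ and weight
\[
\omega_T=(1-\theta/2)^{E_T}(8\tau/\theta)^{M_T}.
\]

\paragraph{Estimating one term.} A \emph{move} from a stored point $z$ draws $n_0=\lceil1/(\theta\tau^2)\rceil$ candidates from the opposite stream, one at a time, and accepts each with probability $\theta\hat q$. It keeps the first accepted candidate $z'$, and returns the factor $\hat r=(\text{number accepted})/(\theta n_0)$.

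To estimate $\int t_T\dd\alpha$ or $\int t_T\dd\beta$, visit $T$. The stream of each vertex is fixed by the parity of its depth. Load the first vertex of each spine by a plain draw, and the following ones by moves. Multiply together the factors $\hat r$ of these moves, one factor $\hat q$ for each link, and one factor $\hat r-1+\theta$ for each residual mark. The last kind comes from a separate move at the marked vertex, whose candidate is discarded. If a move along a spine accepts no candidate, the estimate is $0$.

For a term of \eqref{eq:logseries}, draw $z$ and multiply $j$ independent copies of $1-\kappa\hat a(z)$.

\begin{algorithm}[t]
\caption{Tree Sinkhorn}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} streams from $\alpha$ and $\beta$, regularization $\eps$, budget $n$.
\For{each term of \eqref{eq:logseries} and \eqref{eq:treeseries} whose weight satisfies $n\omega^{2/3}\ge1$}
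\State Average $\lfloor n\omega^{2/3}\rfloor$ independent estimates of its integral.
\State Add its contribution to the estimate $\hat\Lambda$ of $\Lambda$, or to the polynomial estimate $\hat\Phi$ of $\Phi_q$.
\EndFor
\State \textbf{Return} $\hat\Ww=\eps\big(\hat\Lambda+1-\max_{\eta\in I}(\hat\Phi(\eta)-\eta^2/\theta)\big)$.
\end{algorithmic}
\end{algorithm}

\section{Memory analysis}

We first analyse Algorithm~\ref{alg}, then state three lower bounds, and finally combine the results.

\subsection{Upper bound}

\begin{proposition}\label{prop:upper}
Under Assumption~\ref{ass}, let $0<\delta\le1/e$ and $n=\lceil(54/(\theta^2\delta))^2\rceil$. Algorithm~\ref{alg} has root mean square error at most $\delta/2$. It uses at most
\[
\log_3\log(1/\delta)+A/\eps
\]
slots, makes at most $B\delta^{-2}$ draws and cost evaluations, and stores at most $B\log(1/\delta)$ real numbers.

The same bounds can be achieved for $\int\varphi\dd\pi^\star$, where $\pi^\star$ is the optimal plan and $\varphi:\Xx\times\Yy\to[-1,1]$ is any measurable function that can be evaluated on stored pairs.
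\end{proposition}

The proof is in \S\ref{app:upper}. No constant depends on the spaces or on the regularity of $C$. The order $\delta^{-2}$ is optimal, since for $C(x,y)=c(x)$ the task is to estimate a mean. The second statement covers gradients of a Sinkhorn loss, which are integrals of derivatives of the cost against $\pi^\star$, whenever these derivatives are bounded. The constant $B$ given by our proof is doubly exponential in $1/\eps$, so we make no claim of practical efficiency.

\subsection{Lower bounds}

Call two finitely supported problems \emph{$k$-twins} if, for every fixed sequence of draws into $k$ slots, the sequence of cost tables between stored points has the same law in both.

Adaptivity does not help against twins. Fix the internal randomness of an algorithm. The probability of a given finite sequence of tables then equals its probability under the fixed sequence of draws that the algorithm would make on seeing those tables. Hence every $k$-slot algorithm has the same output law on both problems, for any number of draws. It cannot be $\delta$-accurate with probability $2/3$ on twins whose values differ by more than $2\delta$.

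\begin{proposition}\label{prop:small}
For all $k\ge1$ and $\eps\in(0,1]$, there are $k$-twins whose values $\Ww_{C,\eps}$ differ by at least $\eps\exp(-Ak3^k)$. They are supported on the unit sphere of $\RR^d$ with $d\le20\cdot3^k$. Their cost is $C(x,y)=\frac12|x-y|^2$, which lies in $[0,1]$ on the supports.
\end{proposition}

Thus no algorithm with a fixed number of slots is consistent in all dimensions, even for the quadratic cost. The next result shows that the doubly exponential decay of the error cannot begin before $k$ is of order $1/\eps$.

\begin{proposition}\label{prop:large}
If $1\le k\le1/(A\eps)$, there are $k$-twins with costs in $[0,1]$ whose values $\Ww_{C,\eps}$ differ by at least $\eps e^{-Ak}$.
\end{proposition}

Without regularization, the worst-case error does not decrease with $k$ at all.

\begin{proposition}\label{prop:unreg}
Let $k\ge1$.
\begin{enumerate}
\item[(i)] For every $\gamma>0$ there are $k$-twins with costs in $\{0,1\}$, one with $\Ww_{C,0}=0$ and the other with $\Ww_{C,0}\ge1-\gamma$.
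\item[(ii)] If $\eps\le e^{-Ak}$, there are $k$-twins with costs in $\{0,1\}$ whose values $\Ww_{C,\eps}$ differ by at least $4/5$.
\item[(iii)] For the quadratic cost on the unit sphere in dimension $20\cdot3^k$, there are $k$-twins whose values $\Ww_{C,0}$ differ by at least $e^{-Ak}$.
\end{enumerate}
\end{proposition}

The proofs are in \S\ref{app:small}--\ref{app:unreg}. They remain valid if the algorithm can test stored points for equality and, for the quadratic cost, measure distances between points of the same stream.

\subsection{The number of slots}

\begin{theorem}\label{thm:main}
Let $0<\eps\le1$ and $0<\delta\le e^{-2/\eps}$, and write $\ell=\log(1/\delta)$. Then
\[
\max\Big\{\log_3\ell-\log_3\log\ell-A,\ \frac1{A\eps}\Big\}\ \le\ k(\eps,\delta)\ \le\ \log_3\ell+\frac A\eps .
\]
In particular, $k(\eps,\delta)=\Theta(1/\eps+\log\log(1/\delta))$ in this range, with universal constants. For fixed $\eps$, we have $k(\eps,\delta)\sim\log_3\log(1/\delta)$ as $\delta\to0$.
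\end{theorem}

The deduction from the propositions is in \S\ref{app:main}.

\section{Conclusion}

For bounded costs accessed through pairwise evaluations, a streaming estimator of the Sinkhorn distance needs a growing sample memory, and doubly logarithmic growth suffices at the optimal statistical rate. Our estimator returns the distance or prescribed integrals of the plan. Unlike online Sinkhorn, it does not return the potentials as functions.

Two questions remain. At coarse accuracy we only know that $k(\eps,1/4)$ lies between orders $\log(1/\eps)$ and $1/\eps$. It would also be useful to know whether the same memory is compatible with a number of draws that is singly exponential in $1/\eps$.

\appendix

\section{Proofs}

Three facts about trees come first. The propositions and the theorem then follow in turn.

\subsection{Useful lemmas}

\begin{lemma}\label{lem:visit}
Every tree with $\nu$ vertices has a spine, and its visit stores at most $\log_3\nu+2$ points. If $\nu\ge2$, the number of links is at most the number of leaves minus $2$.
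\end{lemma}

\begin{proof}
Root the tree at a centroid, so that each subtree below the root has at most $\nu/2$ vertices. Call a vertex heavy if its subtree has more than $\nu/3$ vertices. The root has at most two heavy children, and any other vertex has at most one. The heavy vertices thus form a path, and any maximal path containing it is a spine.

The recursion has at most $1+\log_3\nu$ levels. Each holds one point, and one more point is needed while advancing along a spine.

A link joins the spine of some component to the rest of that component. Its endpoint on the spine is interior to the spine, by maximality. Hence there are at most $\sum_v(\deg v-2)_+$ links, and this sum is the number of leaves minus $2$.
\end{proof}

\begin{lemma}\label{lem:count}
For $0<\gamma<1$, we have $\sum_T(1-\gamma)^{E_T}(\gamma^2/8)^{M_T}\le\gamma/2$, where the sum is over marked trees.
\end{lemma}

\begin{proof}
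Let $g_h$ be the sum over trees of height less than $h$. Then $g_0=0$ and $g_{h+1}=\sum_{j\ge1}(\gamma^2/4+(1-\gamma)g_h)^j$. If $g_h\le\gamma/2$, the ratio of this series is at most $\frac\gamma2(1-\frac\gamma2)\le\frac{\gamma/2}{1+\gamma/2}$. Hence $g_{h+1}\le\gamma/2$.
\end{proof}

The last lemma is the argument of \citet{parsons}.

\begin{lemma}\label{lem:escape}
Let $S_1,\dots,S_N$ be sets of at most $k$ vertices of the complete ternary tree of height $k$. There are vertices $r_i\notin S_i$ such that the path from $r_i$ to $r_{i+1}$ avoids $S_i\cap S_{i+1}$ for all $i<N$.
\end{lemma}

\begin{proof}
We use induction on $k$, the case $k=0$ being trivial. Call one of the three subtrees of the root \emph{full} at time $i$ if it contains $k$ vertices of $S_i$. The rest of the tree is then connected and disjoint from $S_i$.

Cut $[1,N]$ into closed intervals at the times when some subtree is full. On each interval, at most two subtrees are ever full, one at each endpoint. Apply the induction hypothesis in a third subtree.

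At a cut time $i$, this gives two positions, both outside the full subtree. They are joined by a path avoiding $S_i$, so the trajectories can be concatenated.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:spectral}}\label{app:spectral}

\paragraph{The measures $\rho_z$.} Fix $z_0=z$. Equip $\Zz^i$ with the measure $\prod_{l=1}^iQ(z_{l-1},z_l)\dd\mu(z_l)$, and take the direct sum over $i\ge0$ of the corresponding $L^2$ spaces. Let $\Omega$ be the unit vector $1$ of the summand $i=0$.

The operator $(Dh)(z_1,\dots,z_{i+1})=h(z_1,\dots,z_i)$ has norm at most $\|Q\|_\infty^{1/2}$. Its adjoint integrates the last variable against $Q(z_i,\cdot)\mu$, and sends $\Omega$ to $0$. In the expansion of $\langle\Omega,(D+D^*)^{2j}\Omega\rangle$, only Dyck words survive, and each gives the average of the plane tree that it encodes. So the spectral measure $\rho_z$ of $(D+D^*)^2$ at $\Omega$ has the required moments and support. It is measurable in $z$ because its moments are.

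\paragraph{The equation.} For large $\eta$ we have $u_\eta=\sum_j(-1)^jm_j\eta^{-2j-1}$, and \eqref{eq:catalan} gives $u_\eta\cdot Qu_\eta=1-\eta u_\eta$. The function $u_\eta(z)$ is holomorphic in $\operatorname{Re}\eta>0$ and bounded there by $1/\operatorname{Re}\eta$. The identity therefore holds for all $\eta>0$. Integrating it against $\alpha$ and against $\beta$ gives
\begin{equation}\label{eq:balance}
\eta\int u_\eta\dd\alpha=1-\iint u_\eta(x)Q(x,y)u_\eta(y)\dd\alpha\dd\beta=\eta\int u_\eta\dd\beta .
\end{equation}

Any positive solution lies between $c=(\eta+\|Q\|_\infty/\eta)^{-1}$ and $1/\eta$. For two solutions $u,u'$, let $L=\sup\max(u/u',u'/u)$. Then
\[
\frac u{u'}=\frac{\eta+Qu'}{\eta+Qu}\le L-(L-1)\eta u\le L-(L-1)\eta c,
\]
and likewise for $u'/u$. Hence $L=1$.

\paragraph{The value.} The functional
\[
u\mapsto\eta\int u\dd\mu+\iint u(x)Q(x,y)u(y)\dd\alpha\dd\beta-\int\log u\dd\mu
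\]
is convex in the bounded function $\log u$, and is stationary at $u_\eta$. By \eqref{eq:balance}, its minimum is $\Phi_Q(\eta)$. So $\Phi_Q$ is concave with continuous supergradient $2\bar u$, which gives $\Phi_Q'(\eta)=\int2\eta/(\eta^2+\lambda)\dd\rho$. As $\eta\to\infty$, we have $\eta u_\eta\to1$ uniformly, so $\Phi_Q(\eta)-2\log\eta\to2$. This proves the formula for $\Phi_Q$.

By \eqref{eq:balance}, $1\le\eta\bar u+\|Q\|_\infty\bar u^2$, so $\bar u$ stays away from $0$ as $\eta\to0$. Also $\bar u\le1/\eta$. The strictly concave function in \eqref{eq:formula} thus has a unique maximizer $\eta^\star>0$, characterized by $\eta^\star=\kappa\bar u(\eta^\star)$. At this value, $u\cdot(\eta^\star+Qu)=1$ is the Sinkhorn equation for $\kappa+Q$. Therefore
\[
\Ww[\kappa+Q]=\int\log u_{\eta^\star}\dd\mu=1+(\eta^\star)^2/\kappa-\Phi_Q(\eta^\star).\tag*{$\square$}
\]

\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

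\begin{lemma}\label{lem:pilot}
Given a stored point $z$, one can compute $\hat a(z)\in[\kappa^{1/2},\kappa^{-1}]$ with $A/\eps$ further slots and $B$ draws, in such a way that $a(z)=\EE\hat a(z)$ satisfies $|u^\star(z)/a(z)-1|\le\tau$ for every $z$.
\end{lemma}

\begin{proof}
Take $Q=K-\kappa\in[0,1]$ and $s=\bar u(\eta^\star)$. Since $\kappa\le K\le1$ and the plan has mass $1$, we have $\kappa s^2\le1\le s^2$. It follows that
\[
u^\star=1/Ku^\star\in[\kappa^{1/2},\kappa^{-1}],\qquad t^\star:=(\eta^\star)^2=\kappa^2s^2\in[\kappa^2,1].
\]
Put $G_z(t)=\int(t+\lambda)^{-1}\dd\rho_z$ and $G=\int G_x\dd\alpha$. Then $G(t^\star)=1/\kappa$ and $u^\star(z)=\sqrt{t^\star}\,G_z(t^\star)$.

For $t\in[\kappa^2,1]$ and $\lambda\in[0,4]$,
\[
0\le\frac1{t+\lambda}-\sum_{j<J}\frac{(4-\lambda)^j}{(4+t)^{j+1}}\le\kappa^{-2}e^{-J\kappa^2/5}.
\]
This is at most $\zeta=\tau\kappa^4/202$ for some $J=e^{O(1/\eps)}$.

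Each $m_j(z)$ with $j<J$ is a sum of at most $4^j$ tree averages. Each average is the mean of a product in $[0,1]$. We sample this product by holding $z$ and visiting the subtrees of the root with plain draws, which takes $\log_3J+O(1)$ slots. The moments of $\rho$ are sampled in the same way, with a root drawn from $\alpha$. With a number of repetitions depending only on $\eps$, we obtain continuous functions $\hat G_z,\hat G$ such that $\EE\|\hat G_z-G_z\|$ and $\EE\|\hat G-G\|$ are at most $2\zeta$, in the supremum norm on $[\kappa^2,1]$.

Let $\hat t$ be the smallest minimizer of $|\hat G-1/\kappa|$ on this interval. Since $|G'|\ge1/25$, we have $|\hat t-t^\star|\le50\|\hat G-G\|$. The map $t\mapsto\sqrt t\,G_z(t)$ is $2\kappa^{-3}$-Lipschitz there. Let $\hat a(z)$ be $\hat t^{1/2}\hat G_z(\hat t)$, clipped to $[\kappa^{1/2},\kappa^{-1}]$. Then $|a(z)-u^\star(z)|\le202\kappa^{-3}\zeta=\tau\kappa\le\tau a(z)$.
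\end{proof}

\paragraph{The expansions.} From now on, $u_\eta$, $\bar u$ and $\eta^\star$ refer to the decomposition $p=\theta+q$. Lemma~\ref{lem:pilot} and $u^\star\cdot Ku^\star=1$ give $|\xi|\le3\tau$, and we have $q\mathbf 1=1-\theta+\xi$.

The kernels $K$ and $p$ have the same optimal plan, and $\Ww[K]=\Ww[p]+\Lambda$. Comparing the two expressions of the density of this plan gives
\[
\bar u(\eta^\star)^2=\int\frac{u^\star}a\dd\alpha\int\frac{u^\star}a\dd\beta .
\]
Hence $|\bar u(\eta^\star)-1|\le\tau$ and $\eta^\star=\theta\bar u(\eta^\star)\in I$. With \eqref{eq:formula}, this proves \eqref{eq:reduce}. Equation \eqref{eq:logseries} is the Taylor series of $\log(\kappa a)$.

For $\eta\in I$, let
\begin{equation}\label{eq:w}
w=\sum_T(-1)^{|T|}(\eta-\theta)^{c_T}t_T .
\end{equation}
The summand is bounded by $(1-\theta/2)^{E_T}(3\tau)^{M_T}$. By Lemma~\ref{lem:count} with $\gamma=\theta/2$, the series converges absolutely and $|w|\le\theta/4$.

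Put $h=(\eta-\theta)+\xi+qw$, so that $|h|<1$ and $1+h=\eta+q(1+w)$. The trees with $j$ items at the root contribute $(-h)^j$ to \eqref{eq:w}. Hence $1+w=1/(1+h)$, and $1+w=u_\eta$ by uniqueness. Moreover $-\log u_\eta=-\sum_{j\ge1}(-h)^j/j$. Inserting both series into the definition of $\Phi_q$ gives \eqref{eq:treeseries}.

\paragraph{One term.} In a move from $z$, condition on which candidates are accepted. The accepted points then have law proportional to $q(z,\cdot)\mu$. Therefore, for bounded $\psi$,
\[
\EE[\hat r\,\psi(z')]=(q\psi)(z),\qquad \operatorname{Var}\hat r\le\frac1{\theta n_0}\le\tau^2 .
\]
Conditioning successively along the visit shows that the estimate of each integral is unbiased.

Given the past, the root mean square of a factor is at most $1-\theta/2$ for a spine edge, $1/\theta$ for a link, and $4\tau$ for a residual mark. Every childless vertex carries a mark, so by Lemma~\ref{lem:visit} there are at most $M_T$ links. Since $1/\theta\le(1-\theta/2)(2/\theta)$, the estimate has root mean square at most
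\[
(1-\theta/2)^{E_T}(2/\theta)^{M_T}(4\tau)^{M_T-c_T}.
\]
Its coefficient in \eqref{eq:treeseries} is bounded on $I$ by $\tau^{c_T}$. The product of these two bounds is at most $\omega_T$. The terms of \eqref{eq:logseries} are likewise bounded by their weights, because $0\le1-\kappa\hat a\le1-\theta/2$.

\paragraph{Summing the terms.} We use the inequalities
\[
(1-\theta/2)^{2/3}\le1-\theta/3,\qquad |T|\le\frac6\theta(1+\theta/6)^{|T|},\qquad 2(8\tau/\theta)^{2/3}\le\frac{\theta^2}{288}.
\]
With Lemma~\ref{lem:count} for $\gamma=\theta/6$, they give $\sum_T|T|\,\omega_T^{2/3}\le1/2$. Also $\sum_jj(1-\theta/3)^j\le9/\theta^2$. Thus
\begin{equation}\label{eq:sum}
\sum_{\text{terms}}\text{size}\cdot\omega^{2/3}\le19/\theta^2 .
\end{equation}

Consider the error of one term, in supremum norm over $I$. If the term is kept, its root mean square is at most $\omega\lfloor n\omega^{2/3}\rfloor^{-1/2}\le\sqrt{2/n}\,\omega^{2/3}$. If it is dropped, the error is at most $\omega\le\omega^{2/3}/\sqrt n$. By \eqref{eq:reduce}, \eqref{eq:sum} and the triangle inequality, $\hat\Ww$ has root mean square error at most $27/(\theta^2\sqrt n)\le\delta/2$.

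\paragraph{Resources.} One estimate of a term takes at most $B\cdot\text{size}$ draws and cost evaluations. By \eqref{eq:sum}, the total is $O_\eps(\delta^{-2})$.

Every weight is at most $(1-\theta/2)^{\text{size}}$. A kept term therefore has size at most $3\theta^{-1}\log n\le e^{O(1/\eps)}\log(1/\delta)$. A marked tree has at most $|T|$ vertices, so its visit holds $\log_3\log(1/\delta)+O(1/\eps)$ points. At any time, at most one move and one call to the pilot are active. These add $O(1/\eps)$ slots.

The numerical memory holds the current tree and its spines, some counters, the workspace of the pilot, $\hat\Lambda$, and the coefficients of $\hat\Phi$. This makes $O_\eps(\log(1/\delta))$ numbers.

\paragraph{Integrals against the plan.} We have $\int\varphi\dd\pi^\star=H(\eta^\star)$, where
\[
H(\eta)=\iint\varphi(x,y)\,p(x,y)\,u_\eta(x)u_\eta(y)\dd\alpha\dd\beta .
\]
Expand both factors $u_\eta=1+w$ by \eqref{eq:w}, representing the constant $1$ by a bare root of weight $1$. The terms are indexed by pairs $(T,T')$ whose roots are joined by a new edge.

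Estimate them as before, using the factor $\varphi\cdot(\hat q+\theta)$ on the new edge, and a plain draw if this edge lies on a spine. That factor is bounded by $1/\theta$. The joined tree has at most $M_T+M_{T'}+2$ leaves, so $\omega_T\omega_{T'}/\theta$ is a valid weight. With size $1+|T|+|T'|$, the sum in \eqref{eq:sum} is again $e^{O(1/\eps)}$. We thus estimate $H$, and likewise $\bar u=1+\int w\dd\alpha$, with uniform errors on $I$ of root mean square $e^{O(1/\eps)}/\sqrt n$.

Let $\hat\eta\in I$ minimize the estimate of $|\bar u(\eta)-\eta/\theta|$. Since $\bar u$ is non-increasing, $|\hat\eta-\eta^\star|$ is at most $2\theta$ times the uniform error on $\bar u$. The spectral formula gives $u_\eta\le1/\eta$ and $|\partial_\eta u_\eta|\le1/\eta^2$, so $H$ is $e^{O(1/\eps)}$-Lipschitz on $I$. Evaluating the estimate of $H$ at $\hat\eta$, with $n=e^{O(1/\eps)}\delta^{-2}$, proves the claim. \qed

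\subsection{Proof of Proposition~\ref{prop:small}}\label{app:small}

\subsubsection{Parity problems}

Let $\mathcal T$ be the complete ternary tree of height $k$, with an extra vertex $o$ attached above its root. It has $\nu\le2\cdot3^k$ vertices. For $\sigma\in\{+,-\}$, we define a bipartite graph following \citet{cfi}.
\begin{itemize}
\item A \emph{source} is a pair $(v,s)$, where $v$ is a vertex of $\mathcal T$ and $s$ assigns a sign to each edge at $v$. The product of these signs must be $\sigma$ if $v=o$, and $+$ otherwise.
\item A \emph{sink} is a pair $(e,b)$, where $e$ is an edge of $\mathcal T$ and $b$ is a sign on this edge.
\item We set $\Adj((v,s),(e,b))=1$ if $v\in e$ and $s_e=b$, and $0$ otherwise.
\end{itemize}
The sources form $\Xx$ and the sinks form $\Yy$. We call $v$ or $e$ the \emph{label} of the point. There are at most $8\nu$ sources and $2\nu$ sinks, and all degrees are at most $8$.

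The \emph{view} of two points consists of their labels and, for every edge on which both carry a sign, the product of these two signs. Adjacency and equality are functions of the view.

\begin{lemma}\label{lem:twins}
Suppose that the mass of a point depends only on its label, and not on $\sigma$. For every fixed sequence of draws into $k$ slots, the joint law of all views of simultaneously stored points does not depend on $\sigma$. In particular, a cost that depends only on the view defines $k$-twins.
\end{lemma}

\begin{proof}
Condition on the labels, whose law does not depend on $\sigma$. The points are then independent and uniform given their labels. Define the \emph{site} of a source as its label, and that of a sink as the lower endpoint of its label. A point carries signs only on edges at its site.

Let $S_i$ be the set of sites other than $o$ of the points stored after draw $i$. Take $r_i$ from Lemma~\ref{lem:escape}, and let $P_i$ be the edge set of the path from $o$ to $r_i$. The symmetric difference of $P_i$ and $P_{i+1}$ is the path from $r_i$ to $r_{i+1}$, which avoids $o$ and $S_i\cap S_{i+1}$. So, while a point is stored, the edges of $P_i$ at its site do not change. Flip its signs on those edges.

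Two points stored together are flipped according to the same $P_i$, so their view is unchanged. A stored source with label $v$ has $v\ne r_i$, so it receives an odd number of flips exactly when $v=o$. The flips therefore map the conditional law for $\sigma=+$ onto that for $\sigma=-$, and preserve all views.
\end{proof}

For $0\le c\le1/8$, the matrix $\mathrm{Id}+c\,\Adj$ on $\Zz$ is positive semidefinite. It is thus the Gram matrix of unit vectors in dimension at most $10\nu\le20\cdot3^k$. For distinct points,
\begin{equation}\label{eq:gram}
\tfrac12|z-z'|^2=1-c\,\Adj(z,z').
\end{equation}

\subsubsection{The gap}

Take $\alpha,\beta$ uniform and $Q=\Adj$. Let $\rho^\pm$ be the measures of Proposition~\ref{prop:spectral}, and let $\Delta_j$ be the $j$-th moment of $\rho^+-\rho^-$. Then $|\Delta_j|\le4^j$.

\paragraph{One moment differs.} The labels form a tree $\mathcal T'$, the subdivision of $\mathcal T$, with $j_0=2(\nu-1)$ edges. The $j_0$-th moment of $\rho^\sigma$ is a weighted count of homomorphisms from plane trees with $j_0$ edges into the parity graph. Group them by the induced homomorphism into $\mathcal T'$.

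Suppose that this induced map misses an edge of $\mathcal T'$. Choose a path from $o$ to a leaf through the missed edge. Flip the signs along this path in all points whose label is on the side of $o$ of the missed edge. This exchanges $\sigma=+$ and $\sigma=-$, and preserves adjacency over every other edge of $\mathcal T'$. Such maps contribute equally to both moments.

Otherwise the induced map is an isomorphism. Its lifts are the assignments of signs to the edges of $\mathcal T$ that satisfy all parity constraints. There is one for $\sigma=+$ and none for $\sigma=-$. At least one such isomorphism exists, so
\[
\Delta_{j_0}\ge(8\nu)^{-2\nu}.
\]

\paragraph{The logarithmic potentials differ.} Let $L_\sigma(t)=\int\log(t+\lambda)\dd\rho^\sigma$. For $0<y\le1$,
\[
F(y):=(L_+-L_-)(56/y)=\sum_{j\ge1}\frac{(-1)^{j+1}\Delta_j}{j\,56^j}\,y^j .
\]
The $j$-th coefficient is at most $14^{-j}$ in modulus. Let $\gamma$ be the modulus of coefficient $j_0$, so that $\log(1/\gamma)=O(k3^k)$. Put $J=\lceil\log_2(1/\gamma)\rceil\ge j_0$.

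By Bernstein's growth inequality, a polynomial of degree $J$ bounded by $1$ on $[0,1]$ is bounded by $(3+\sqrt{10})^J\le7^J$ on the unit circle. By Cauchy's formula, so are its coefficients. Applying this to the truncation of $F$ at degree $J$ gives
\[
\gamma\le7^J\Big(\max_{[0,1]}|F|+\frac{14^{-J}}{13}\Big)\le7\gamma^{-3}\max_{[0,1]}|F|+\frac\gamma{13}.
\]
Hence there are $t\ge56$ and a sign $\sigma$ with $L_{-\sigma}(t)\ge L_\sigma(t)+\gamma^4/8$.

\paragraph{The Sinkhorn distances differ.} Choose $\kappa=1/L_\sigma'(t)\ge t$. Then $t$ maximizes the concave function $t'\mapsto L_\sigma(t')-t'/\kappa$. The corresponding maximum for $-\sigma$ is larger by at least $\gamma^4/8$. By \eqref{eq:formula}, the two values of $\Ww[\kappa+\Adj]$ differ by at least this amount.

Finally, use \eqref{eq:gram} with $c=\eps\log(1+1/\kappa)\le1/56$. On $\Xx\times\Yy$, the kernel $e^{-C/\eps}$ is then a constant multiple of $\kappa+\Adj$, with the same constant for both signs. The two problems are $k$-twins by Lemma~\ref{lem:twins}, and their values differ by at least $\eps\gamma^4/8\ge\eps\exp(-Ak3^k)$. \qed

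\subsection{Proof of Proposition~\ref{prop:large}}\label{app:large}

We use the same graphs. We first choose the Sinkhorn scalings, and then find masses that fit them and depend only on the labels.

\paragraph{Scalings.} Give the leaves of the ternary tree height $0$, so that $o$ has height $k+1$. For the edge $e$ above a vertex of height $j$, put
\[
V(e,+)=1,\qquad V(e,-)=32^{k+1-j}.
\]
Call a source and a sink \emph{allowed} if they are adjacent, or if the source has label $o$ and the sink lies on the top edge. There is a single source with label $o$, so this relation does not depend on $\sigma$. Each source will split its mass among its allowed sinks in proportion to $V$.

Give unit mass to each source at a vertex of height $j$. Let $d_j^\uparrow$ be the excess that they send to the $+$ sink over the $-$ sink of the parent edge. Let $d_j^\downarrow$ be the excess that they send to the $-$ sink over the $+$ sink of a child edge. By symmetry, it is the same for all child edges. At the two ends, $d_0^\uparrow=1$ and $d_{k+1}^\downarrow=31/33$.

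For $1\le j\le k$ there are eight sources. The one with all signs $+$ sends $1/4$ to each of its sinks. A source with $-$ on the parent edge also has $-$ on a child edge, so it sends at most $1/32$ upwards. Hence $d_j^\uparrow\in[1/8,4]$.

Now fix a child edge. Each of the four sources with $-$ on it sends at least $1/4$ there. Of the four with $+$ on it, one sends $1/4$ and the others at most $1/32$. Hence $d_j^\downarrow\in[1/2,4]$.

\paragraph{Masses.} Give each source of height $j$ the mass $n_j$, where $n_{j+1}=n_jd_j^\uparrow/d_{j+1}^\downarrow$ and $n_0$ is chosen so that the total is $1$. This defines $\alpha$. The splitting rule defines a plan $\pi$, and we let $\beta$ be its second marginal. By the choice of $n_j$, the two sinks of each edge have equal mass, so Lemma~\ref{lem:twins} applies.

On allowed pairs, $\pi(x,y)=U(x)V(y)$ with $0<U(x)\le\alpha(x)$. Let $\chi(x,y)=-b$ if $x$ has label $o$ and $y=(e,b)$ lies on the top edge, and let $\chi=0$ otherwise. Since $n_{j+1}\ge n_j/32$,
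\[
w:=\int\chi\dd\pi=\frac{31}{33}\,n_{k+1}\ge\frac{31}{33}\cdot\frac{32^{-k-1}}{8\nu}=e^{-O(k)} .
\]

\paragraph{Costs.} Define $C_\sigma=\eps(1+\sigma w\chi)$ on allowed pairs, and $C_\sigma=1$ elsewhere. This cost lies in $[0,1]$ when $\eps\le1/2$. It depends only on the view, because the source at $o$ carries the sign $\sigma$. We have thus defined $k$-twins.

Put $W_0=1+\KL(\pi\,|\,\alpha\otimes\beta)$. Testing the plan $\pi$ gives
\[
\eps^{-1}\Ww_{C_-,\eps}\le W_0-w^2 .
\]
For $C_+$, use \eqref{eq:dual} with $f=1+\log(U/\alpha)$ and $g=\log(V/\beta)$. Then $\int f\dd\alpha+\int g\dd\beta=W_0$. Since $e^{-w\chi}\le1-w\chi+w^2$,
\[
\eps^{-1}\Ww_{C_+,\eps}\ge W_0+1-\int e^{-w\chi}\dd\pi-e^{1-1/\eps}\sum_yV(y)\ge W_0-e^{1-1/\eps}\sum_yV(y).
\]
We have $\sum_yV(y)=e^{O(k)}$. So the last term is at most $w^2/2$ when $1/\eps\ge Ak$, and the gap is at least $\eps w^2/2\ge\eps e^{-Ak}$. \qed

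\subsection{Proof of Proposition~\ref{prop:unreg}}\label{app:unreg}

Take the cost $C=1-\Adj$. For $j\le k$, give mass $(3/7)^j$ to each source of height $j$, and to each sink on an edge above a vertex of height $j$. Give mass $(3/7)^k$ to the source at $o$.

For $\sigma=-$ there is a plan of cost $0$. At each vertex $v\ne o$, the source with all signs $+$ fills the $+$ sink of the parent edge. If $v$ has height $j\ge1$, each of its seven other sources splits equally among the child edges on which it carries $-$. The $-$ sink of each child edge then receives $\frac73(3/7)^j=(3/7)^{j-1}$, as required. The source at $o$ fills the $-$ sink of the top edge.

In particular, the total masses agree, and we normalize them to $1$. Let $w\ge e^{-O(k)}$ be the normalized mass at $o$.

For $\sigma=+$, the sources with all signs $+$ now include the one at $o$, and have total mass $1/2+w$. They are adjacent only to $+$ sinks, whose total mass is $1/2$. Hence $\Ww_{C,0}\ge w$. Lemma~\ref{lem:twins} and \eqref{eq:gram} with $c=1/8$ prove (iii).

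Next, take the product measures $\alpha^{\otimes m},\beta^{\otimes m}$ with the cost $\max_{i\le m}C(x_i,y_i)$. For a fixed sequence of draws, the $m$ coordinates are independent copies of the previous experiment. The two product problems are therefore $k$-twins.

For $\sigma=-$, the value is still $0$. For $\sigma=+$, a pair $(x,y)$ has cost $0$ only if the number of coordinates of $x$ with all signs $+$ is at most the number of $+$ coordinates of $y$. These two counts are binomial, with parameters $1/2+w$ and $1/2$. Compare each with $m(1+w)/2$ and apply Hoeffding's inequality. Under any coupling, the cost is then $0$ with probability at most $2e^{-mw^2/2}$. This proves (i).

Finally, choose $m=e^{O(k)}$ so that this probability is at most $1/10$. The mutual information of any plan is at most $m\log(8\nu)$. For $\eps\le e^{-Ak}$, regularization thus raises each value by an amount in $[0,1/10]$. This proves (ii). \qed

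\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The upper bound follows from Proposition~\ref{prop:upper} and Markov's inequality.

For the lower bounds, write $k=k(\eps,\delta)$. The values of any $k$-twins with costs in $[0,1]$ differ by at most $2\delta$. If $k\le1/(A\eps)$, Proposition~\ref{prop:large} gives a gap of at least $\eps e^{-1/\eps}>2e^{-2/\eps}\ge2\delta$, which is impossible. Hence $k>1/(A\eps)$.

Proposition~\ref{prop:small} gives $Ak3^k\ge\ell-\log(2/\eps)\ge\ell/2$. Either $k\ge\log_3\ell$, or else $k\le\log\ell$ and so $3^k\ge\ell/(2A\log\ell)$. In both cases, the remaining bound follows after enlarging $A$. \qed

\end{document}
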